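# Differentially Private Hot Deck Imputation with Near-Optimal Donors

Claude

*Autonomous unpublished manuscript*

**Summary.** We construct a random hot deck with small *global* sensitivity whose donors are, on every dataset, nearly as close as a donor limit allows. For covariates in $\mathbb R^d$, a donor limit $C$ and a resolution $\eta$, its sensitivity is $O(C\log\log(1/\eta))$, whatever the size of the dataset. Its total donor distance is at most $O(\sqrt d)$ times that of the best assignment with limit $C$, plus $\eta$ per imputed tuple. No rule with sensitivity $O(C)$ can improve the order of this factor. We also give a formula that determines, for every arrangement of the covariates, the error with which a total of missing values can be privately estimated, up to a factor $O(\sqrt d+\log\log n)$ and a small additive term.

## 1. Introduction

When a survey respondent skips a question, the answer is often copied from another respondent, the *donor*. A good donor resembles the recipient, since a poor match biases the result. A donor should also not be used too often, since reuse inflates variance and exposes the donor's answer. Hot deck procedures balance these demands by searching for close donors subject to a limit on reuse (Andridge and Little, 2010).

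Differential privacy (Dwork et al., 2006) adds a third demand: one individual should not change many imputed values. Clifton et al. (2022) show that two standard methods fail it. Under nearest neighbor imputation, one donor can serve the whole dataset. Under a sequential hot deck, reuse is limited, but deleting one donor displaces a recipient, who displaces another, until every imputed value has changed. They therefore set global sensitivity aside and use smooth sensitivity (Nissim et al., 2007) to answer one query at a time. They leave open how to support large workloads, and they study the trade-off between bias and variance only empirically.

Their examples concern two particular rules. Behind them lies a question about all rules: how much match quality must donor imputation give up in order to have small global sensitivity? We answer it up to a doubly logarithmic factor in the sensitivity. In fixed dimension, chains of displacement can be avoided at a constant factor in distance. As the dimension $d$ grows, this factor must grow like $\sqrt d$.

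### 1.1. Problem Statement and Summary of Results

Let $\mathrm{OPT}_C(D)$ be the least total distance from the $n$ incomplete tuples of $D$ to their donors, when no donor is used more than $C$ times. This is also the least distance that *any* rule of sensitivity $C$ achieves on $D$, even one designed for $D$ alone (Proposition 3.3). We seek one rule that is close to this benchmark on all datasets.

Our contributions are as follows.

- Theorem 4.4 gives an explicit rule with sensitivity at most $C(72\ln(L+1)+7)$, expected donor use at most $4C$, and expected distance at most $O(\sqrt d)\,\mathrm{OPT}_C(D)+2^{-L}n$, for any chosen depth $L$. In metric spaces of doubling dimension $d$, the factor is $O(d)$. Any differentially private analysis can then be run on the imputed data (Corollary 5.1).
- Theorem 6.1 shows that sensitivity $\Lambda C$ and distance ratio $\alpha$ require $\alpha\Lambda(1+\sqrt{2\ln\Lambda})\ge\sqrt d/384$. Thus, at any fixed resolution, the optimal ratio at sensitivity $O(C)$ is $\Theta(\sqrt d)$.
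- Theorems 5.2 and 5.3 quantify the trade-off among bias, variance and privacy for each dataset, against all private mechanisms.
- Proposition 6.3 shows that merging imputation cells only when they are short of donors forces sensitivity $\Omega(CL)$, exponentially worse in $L$ than our rule.

We do not know whether the factor $\ln(L+1)$ is necessary.

## 2. Related Work

### 2.1. Imputation under Differential Privacy

The mechanisms of Clifton et al. (2022) add noise proportional to $1+L_1(D)$, where $L_1(D)$ is the largest number of tuples whose nearest neighbors change after one addition or deletion. Das et al. (2022) and Mohapatra et al. (2023) show that imputation can multiply the privacy loss by the number of incomplete tuples. Das et al. avoid this by fitting a model privately and imputing from it. As Drechsler and Bailie (2024) note, that remedy does not cover hot decks. Hu et al. (2024) bound the privacy loss of given preprocessing steps, including mean imputation.

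That a stable transformation preserves privacy is well known (McSherry, 2009). Our problem is to find a stable transformation whose donors compete with the optimal assignment.

### 2.2. Stable and Dynamic Matching

Computing $\mathrm{OPT}_C$ is a transportation problem. With extra capacity, greedy online algorithms are constant-competitive in every metric (Kalyanasundaram and Pruhs, 2000; Arndt et al., 2023), but they admit the same chains of displacement as a sequential hot deck. Gupta et al. (2019) maintain a matching on a tree of depth $L$ with $O(L)$ reassignments per update, and reach general metrics through a tree embedding that loses a logarithmic factor. They respect capacities exactly. We allow four times the capacity, in expectation, and obtain $O(\log L)$ with no logarithmic loss in fixed dimension. The sensitivity of graph algorithms, including maximum matching, is studied by Varma and Yoshida (2019) and Yoshida and Zhou (2020).

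### 2.3. Sources of the Techniques

Our cells are a soft form of random tree embedding (Bartal, 1996). The use of squared trigonometric densities to round in $\mathbb R^d$ comes from Kindler et al. (2008), and the treatment of doubling metrics follows ideas of Gupta et al. (2003). Our stopping rule is a randomized Calderón–Zygmund stopping time, with a damping step suggested by the construction of Jones (1983).

Theorem 6.1 adapts the fingerprinting method (Bun et al., 2014; Dwork et al., 2015) from private estimators to stable assignments. Iverson et al. (2026) prove related sensitivity bounds for mean estimators. Section 5.2 builds on non-private optimal recovery (Donoho, 1994; Armstrong and Kolesár, 2021), the coupling argument of Acharya et al. (2018), and private selection (McSherry and Talwar, 2007; Raskhodnikova and Smith, 2016).

## 3. Background

Covariates lie in a metric space $(X,\rho)$ with $\rho\le1$. On $\mathbb R^d$ we take $\rho(x,x')=\min\{1,\|x-x'\|_2\}$.

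A dataset $D=R\cup S$ is a finite set of tuples with distinct labels. Each tuple $u$ has a covariate $x_u$. Each complete tuple $j\in S$ also has a response $y_j$, which the $n=|R|$ incomplete tuples lack. The labels, the covariates and the division into $R$ and $S$ form the *design* of $D$. We write $\rho(i,j)$ for $\rho(x_i,x_j)$.

Since $S$ may be small or empty, we allow a *default donor* $\bot$. It has a fixed public response and unlimited capacity, and $\rho(i,\bot)=1$.

Two datasets are *neighbors* if one is the other with one tuple added. A mechanism $M$ is $\varepsilon$-*differentially private* if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]$ for all neighbors $D,D'$ and events $E$. We write $\mathrm{TV}$ for total variation distance.

### 3.1. Donor Rules and Their Sensitivity

**Definition 3.1.** An *assignment* $Q$ gives each $i\in R$ a probability distribution $Q(i,\cdot)$ on $S\cup\{\bot\}$. Its *cost* and *loads* are
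$$\mathrm{cost}(Q)=\sum_{i,j}Q(i,j)\rho(i,j),\qquad \ell_j(Q)=\sum_iQ(i,j)\quad(j\in S).$$
We set $\mathrm{OPT}_C(D)=\min\{\mathrm{cost}(Q):\|\ell(Q)\|_\infty\le C\}$.

**Definition 3.2.** A *donor rule* $P$ gives each dataset $D$ an assignment $P_D$ that is a measurable function of its design. Its *sensitivity* is
$$\Delta(P)=\sup_{D,D'\text{ neighbors}}\ \sum_{i\in R\cap R'}\mathrm{TV}\big(P_D(i,\cdot),P_{D'}(i,\cdot)\big).$$
The *imputed dataset* is formed by drawing a donor from $P_D(i,\cdot)$ independently for each $i\in R$, copying its response, and flagging $i$ as imputed.

The next proposition justifies both the benchmark and the notion of sensitivity.

**Proposition 3.3.**

(a) *Every load of $P_D$ is at most $\Delta(P)$. Moreover, $\mathrm{OPT}_C(D)=\min\{\mathrm{cost}(P_D):\Delta(P)\le C\}$.*

(b) *If $M$ is $\varepsilon$-differentially private, then running $M$ on the imputed dataset is $\big(\varepsilon+(e^{2\varepsilon}-1)\Delta(P)\big)$-differentially private.*

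(c) *Suppose responses can take infinitely many values. If, for all small $\varepsilon$, every $\varepsilon$-differentially private mechanism is $A\varepsilon$-differentially private when run on the imputed dataset, then $\Delta(P)\le A$.*

PROOF. (a) Deleting $j$ moves the distribution of each $i$ by at least $P_D(i,j)$. This bounds the loads and gives $\mathrm{cost}(P_D)\ge\mathrm{OPT}_C(D)$ when $\Delta(P)\le C$.

Conversely, fix an optimal $Q$ for $D$. On any dataset, use the probability $Q(i,j)$ whenever the tuples $i,j$ of the design of $D$ are both present, and send all remaining probability to $\bot$. This rule has sensitivity at most $C$ and equals $Q$ on $D$.

(b) Fix neighbors and an event $E$. Change the distributions of the common incomplete tuples one at a time. Suppose that of $i$ changes from $q$ to $q'$. Let $g(j)$ be the probability of $E$ given that $i$ receives the response of $j$. Replacing a response is a deletion followed by an addition, so $\max g\le e^{2\varepsilon}\min g$. Hence
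$$\mathbb E_q\,g\le \mathbb E_{q'}g+\mathrm{TV}(q,q')(\max g-\min g)\le \exp\big((e^{2\varepsilon}-1)\mathrm{TV}(q,q')\big)\,\mathbb E_{q'}g .$$
Multiply these factors, and include a factor $e^\varepsilon$ for the added or deleted tuple.

(c) Let $D'=D\cup\{o\}$, and give the donors, including $\bot$, distinct responses. Let $N$ count the $i\in R$ whose imputed response belongs to a donor $j$ with $P_{D'}(i,j)>P_D(i,j)$. This is a counting query on the imputed dataset, and $\mathbb E_{D'}N-\mathbb E_DN$ is the sum in Definition 3.2.

Release $N$ with Laplace noise of scale $1/\varepsilon$. The output exceeds $n$ with probability $\frac12e^{-\varepsilon n}\,\mathbb E e^{\varepsilon N}$. So $\ln\mathbb E_{D'}e^{\varepsilon N}-\ln\mathbb E_De^{\varepsilon N}\le A\varepsilon$. Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

## 4. A Hot Deck with Small Global Sensitivity

A hierarchical hot deck sorts tuples into nested cells and draws each donor from a cell containing the recipient. We change it in two ways. Membership in cells is fractional, and the cell is chosen by a random walk from coarse cells to fine ones.

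### 4.1. Soft Imputation Cells

For discrete distributions $q,q'$, let $\mathsf h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. The quantity $1-\mathsf h^2/2=\sum_z\sqrt{q(z)q'(z)}$ lies in $[0,1]$ and is multiplicative over product distributions. Hence $\mathsf h^2$ is subadditive over products.

**Definition 4.1.** A *rounding scheme with constant* $\kappa\ge1$ gives each $x\in X$ and each integer $t\ge1$ a finitely supported distribution $K_t(x,\cdot)$, such that:

(R1) if $K_t(x,z)>0$ and $K_t(x',z)>0$ for some $z$, then $\rho(x,x')\le2^{-t}$;

(R2) $\mathsf h\big(K_t(x,\cdot),K_t(x',\cdot)\big)\le\kappa\,2^t\rho(x,x')$.

**Lemma 4.2.** *Rounding schemes exist in the following cases.*

(a) *For $\mathbb R^d$, with $\kappa=\pi\sqrt d$.*

(b) *For a space in which every closed ball is covered by $2^d$ closed balls of half the radius, with $\kappa=32\ln(1+8^{d/2})$. In particular, $\kappa=O(1+\log|X|)$ for every finite $X$.*

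(c) *For $\{0,1\}^L$, where distinct strings with longest common prefix of length $t$ are at distance $2^{-t}$, with $\kappa=1$.*

PROOF. (a) Let $\delta=2^{-t}/(2\sqrt d)$. Let $\phi(u)=\cos(\pi u/2)$ for $|u|<1$ and $\phi(u)=0$ otherwise. For $z\in\mathbb Z^d$, set
$$K_t(x,z)=\prod_{k=1}^d\phi(x_k/\delta-z_k)^2 .$$
The curve $u\mapsto(\phi(u-z))_{z\in\mathbb Z}$ lies on the unit sphere of $\ell_2$, is continuous, and has speed $\pi/2$ between integers. So $K_t(x,\cdot)$ is a distribution, and subadditivity gives
$$\mathsf h\le\frac{\pi}{2\delta}\|x-x'\|_2=\kappa2^t\|x-x'\|_2 .$$
If $\|x-x'\|_2>1$, (R2) follows from $\mathsf h\le\sqrt2$. Points sharing a $z$ are within $2\delta\sqrt d=2^{-t}$, which is (R1).

(b) Let $\lambda=2^{-t-1}$, and let $Z\subseteq X$ be a maximal set with pairwise distances greater than $\lambda/2$. A ball of radius $2\lambda$ is covered by $M=8^d$ balls of radius $\lambda/4$, so it contains at most $M$ points of $Z$. Define $\beta$ by $e^{\beta\lambda/2}=1+\sqrt M$, so that $\beta\lambda>1$. Put
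$$g_x(z)=\big(e^{-\beta\rho(x,z)}-e^{-\beta\lambda}\big)_+,\qquad K_t(x,z)=g_x(z)^2/\|g_x\|_2^2\qquad(z\in Z).$$
Then (R1) holds. Some $z$ is within $\lambda/2$ of $x$, so $\|g_x\|_2\ge\sqrt M e^{-\beta\lambda}$.

Let $\delta=\rho(x,x')\le1/\beta$. The difference $g_x-g_{x'}$ vanishes outside the ball of radius $2\lambda$ about $x$. Inside it,
$$|g_x(z)-g_{x'}(z)|\le(e^{\beta\delta}-1)e^{-\beta\rho(x,z)}\le2\beta\delta\big(g_x(z)+e^{-\beta\lambda}\big).$$
Thus $\|g_x-g_{x'}\|_2\le4\beta\delta\|g_x\|_2$, and the normalized vectors differ by at most $8\beta\delta=\kappa2^t\delta$. For $\delta>1/\beta$ this bound is trivial.

(c) Let $K_t(x,\cdot)$ be the point mass at the first $\min\{t,L\}$ symbols of $x$. If these differ for $x$ and $x'$, then $2^t\rho(x,x')\ge2$. ∎

Fix a rounding scheme and a depth $L\ge1$. A *cell* of depth $|v|=t\in\{1,\dots,L\}$ is a sequence $v=(z_1,\dots,z_t)$. Cells form a tree under extension, whose root is the empty sequence, of depth $0$. Sums over cells exclude the root unless we say otherwise.

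A point $x$ determines a random path down this tree, obtained by drawing $z_t\sim K_t(x,\cdot)$ independently. The path visits $v$ with probability
$$w_x(v)=\prod_{t\le|v|}K_t(x,z_t).$$
We write $w_u$ for $w_{x_u}$.

### 4.2. The Imputation Rule

The rule takes a donor limit $C\ge1$ and a parameter $\gamma\in(0,\infty]$. Let $C_t=\min\{C,\gamma2^{-t}\}$. The parameter $\gamma$ controls variance and is needed only in Section 5.2. On a first reading one may take $\gamma=\infty$, so that $C_t=C$.

The *demand* and *supply* of a cell are
$$r_v=\sum_{i\in R}w_i(v),\qquad s_v=C_{|v|}\sum_{j\in S}w_j(v).$$
If $s_v>0$, the *pool* of $v$ is the distribution $\pi_v(j)=C_{|v|}w_j(v)/s_v$ on $S$. The pool of the root is the point mass at $\bot$.

Let $p=\ln(L+1)$. Define $\psi=0$ on $[0,2]$, $\psi=1$ on $[3,\infty)$, and $\psi(u)=\big((L+1)^{u-2}-1\big)/L$ on $[2,3]$. Then
$$\psi'(u)=p\big(\psi(u)+1/L\big)\qquad(2<u<3).\tag{1}$$
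Set
$$b_v=\psi(r_v/s_v),\qquad m_v=\sum_{c\text{ child of }v}b_cr_c,\qquad a_v=\frac{m_v}{m_v+s_v},$$
with two exceptions: $b_v=a_v=1$ when $s_v=0$, and $a_v=1$ when $|v|=L$.

**Definition 4.3.** The *soft hot deck* chooses a donor for a tuple at $x$ as follows. Draw the random path of $x$ and visit its cells in order. At the cell $v$:

1. With probability $b_v$, *retreat*: stop and draw from the pool of the parent of $v$.
2. Otherwise, with probability $a_v$, *settle*: stop and draw from the pool of $v$.
3. Otherwise, go to the next cell.

Retreating keeps tuples out of cells with too few donors. Settling has a less obvious purpose. Without it, a donor could be drawn at every depth by tuples retreating from cells beside its path. With it, wherever a location has much influence, a walk from that location is likely to stop. Since a walk stops only once, the influences cannot add up over the $L$ depths.

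To state the guarantee, let
$$V_{C,\gamma}(D)=\min\big\{\mathrm{cost}(Q)+\|\ell(Q)\|_2^2/\gamma\ :\ \|\ell(Q)\|_\infty\le C\big\}.$$
Thus $V_{C,\infty}=\mathrm{OPT}_C$.

**Theorem 4.4.** *Let $P$ be the soft hot deck and let $D$ be any dataset. Put $B=256\,\kappa\,V_{C,\gamma}(D)+2^{-L}n$. Then:*

(a) *$\|\ell(P_D)\|_\infty\le4C$.*

(b) *$\mathrm{cost}(P_D)\le B$. If $\gamma<\infty$, then also $\|\ell(P_D)\|_2^2\le4\gamma B$.*

(c) *$\Delta(P)\le C\big(72\ln(L+1)+7\big)$.*

*If distinct points of $X$ are more than $2^{-L}$ apart, the term $2^{-L}n$ can be dropped from the bound on cost.*

### 4.3. Bounding Loads and Cost

Let $G_v$ be the product of $(1-b_u)(1-a_u)$ over the cells $u$ strictly above $v$, and let $H_v=G_v(1-b_v)$. A walk whose path contains $v$ reaches step 1 at $v$ with probability $G_v$ and step 2 with probability $H_v$. Neither probability depends on the point from which the walk started.

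Every walk stops exactly once. So for every $x\in X$, whether or not it occurs in $D$,
$$\sum_vw_x(v)\,(G_vb_v+H_va_v)=1.\tag{2}$$
Note also that $H_v>0$ implies $s_v>0$ and $r_v<3s_v$.

Let $U_v$ be the expected number of incomplete tuples that draw from the pool of $v$. At the root, $U_v=m_v$. At depth $L$, $U_v=H_vr_v$. At the other depths,
$$U_v=H_v\big(a_vr_v+(1-a_v)m_v\big)=H_va_v(r_v+s_v).$$
Using $s_va_v\le m_v$ at these depths, we obtain
$$U_v\le4s_vH_va_v\quad(1\le|v|\le L),\qquad U_v\le4m_v\quad(0\le|v|<L).\tag{3}$$

PROOF OF THEOREM 4.4(a) AND (b). Let $\ell_{jt}=\sum_{|v|=t}U_v\pi_v(j)$ be the part of the load $\ell_j$ that comes from depth $t$. By (3) and (2),
$$\sum_{t=1}^L\frac{\ell_{jt}}{C_t}\le4\sum_vw_j(v)H_va_v\le4.\tag{4}$$
Since $C_t\le C$, this proves (a).

Let $\Sigma=\sum_v2^{-|v|}U_v$, with the root included. By (R1), $\mathrm{cost}(P_D)\le\Sigma$. For finite $\gamma$, Cauchy–Schwarz and (4) give
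$$\ell_j^2\le4\sum_tC_t\ell_{jt}\le4\gamma\sum_t2^{-t}\ell_{jt},$$
so $\|\ell(P_D)\|_2^2\le4\gamma\Sigma$. It remains to show that $\Sigma\le B$.

If $b_vr_v>0$, then $r_v>2s_v$. Therefore $b_vr_v\le4(r_v-\frac32s_v)_+$. Put $E_t=\sum_{|v|=t}(r_v-\frac32s_v)_+$. The second bound in (3) gives
$$\Sigma\le2^{-L}n+\sum_{t=1}^L2^{-(t-1)}\cdot4\sum_{|v|=t}b_vr_v\le2^{-L}n+32\sum_{t=1}^L2^{-t}E_t.\tag{5}$$

For $f,g\ge0$ we have $f-\frac32g\le3(\sqrt f-\sqrt g)^2$, because the difference is $2(\sqrt f-\frac32\sqrt g)^2$. By (R2) and subadditivity, the distributions $w_i$ and $w_j$ on the cells of depth $t$ satisfy $\mathsf h^2\le\frac43\,4^t\kappa^2\rho(i,j)^2$. Hence
$$\sum_{|v|=t}\big(w_i(v)-\tfrac32w_j(v)\big)_+\le e_t(i,j):=\min\big\{1,\ 4^t\big(2\kappa\rho(i,j)\big)^2\big\}.$$
The same formula gives $e_t(i,\bot)=1$.

Let $Q$ attain $V_{C,\gamma}(D)$, and let $S_t=\{j\in S:\ell_j(Q)\le C_t\}$. For $|v|=t$,
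$$r_v-\tfrac32s_v\le\sum_{i}\sum_{j\in S_t}Q(i,j)\big(w_i(v)-\tfrac32w_j(v)\big)+\sum_i\sum_{j\notin S_t}Q(i,j)\,w_i(v),$$
where the last sum includes $\bot$. Taking positive parts and summing over $v$ gives
$$E_t\le\sum_{i,j}Q(i,j)\,e_t(i,j)+\sum_{j\in S\setminus S_t}\ell_j(Q).$$

For any $q\ge0$, splitting the sum at $2^tq=1$ gives $\sum_t2^{-t}\min\{1,4^tq^2\}\le4q$. So $\sum_t2^{-t}e_t(i,j)\le8\kappa\rho(i,j)$. Also, $j\in S\setminus S_t$ implies $2^{-t}<\ell_j(Q)/\gamma$, and the sum of $2^{-t}$ over such $t$ is at most $2\ell_j(Q)/\gamma$. Substituting in (5),
$$\Sigma\le2^{-L}n+256\,\kappa\,\mathrm{cost}(Q)+64\,\|\ell(Q)\|_2^2/\gamma\le B.$$

The term $2^{-L}n$ accounts only for draws at depth $L$. By (R1), these cost nothing when distinct points are more than $2^{-L}$ apart. ∎

### 4.4. Bounding Donor Changes

PROOF OF THEOREM 4.4(c). Let $D'=D\cup\{o\}$ and write $w_v=w_o(v)$. We add $o$ gradually, giving it weight $\tau\in[0,1]$ in the definitions of $r_v$, $s_v$ and $\pi_v$. This defines distributions $P_\tau(i,\cdot)$ for $i\in R$, with $P_0=P_D$ and $P_1=P_{D'}$. Identity (2) and the bounds (3) hold for every $\tau$, with an incomplete $o$ counted in $U_v$ with weight $\tau$.

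Dots denote derivatives in $\tau$. If $o$ is incomplete, then $\dot r_v=w_v$ and $\dot s_v=0$. If $o$ is complete, then $\dot r_v=0$ and $0\le\dot s_v\le Cw_v$.

*Regularity.* Only finitely many cells have positive demand or supply, and each ratio $r_v/s_v$ is constant or strictly monotone. So $P_\tau(i,\cdot)$ is continuous and piecewise smooth on $(0,1]$.

It is also continuous at $0$. A cell on a path of $i\in R$ has $r_v(0)>0$. If $s_v(0)=0$, then $b_v=1$ for all small $\tau$, so $a_v$ and $\pi_v$ are not used. If $s_v(0)>0$, then $b_v$ and $\pi_v$ are continuous at $0$. So is $a_v$, because for each child $c$ either $b_c$ is continuous at $0$ or $r_c\to0$.

*Coupling.* Couple the walks at $\tau$ and $\tau+\delta$ by using the same path, the same uniform variable for each coin, and a maximal coupling for each pool. Their donors can differ only if a coin reached by the first walk falls differently, or if the draws from its final pool differ. Sum over $i$, divide by $\delta$ and let $\delta\to0$. For all but finitely many $\tau$,
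$$\sum_{i\in R}\tfrac12\|\dot P_\tau(i,\cdot)\|_1\le\underbrace{\sum_vG_vr_v|\dot b_v|}_{\mathrm I}+\underbrace{\sum_vH_vr_v|\dot a_v|}_{\mathrm{II}}+\underbrace{\sum_v\tfrac12U_v\|\dot\pi_v\|_1}_{\mathrm{III}} .$$
The last two sums run over cells with $H_v>0$. We bound all three by applying (2) at $x_o$.

*Retreats.* If $\dot b_v\ne0$, then $u=r_v/s_v\in(2,3)$. By (1),
$$r_v|\dot b_v|=u\,\psi'(u)\,|\dot r_v-u\dot s_v|\le9Cp\,(b_v+1/L)\,w_v .$$
We have $\sum_vw_vG_vb_v\le1$ and $\sum_vw_v=L$. Hence $\mathrm I\le18Cp$.

*Settling.* At depth $L$, $\dot a_v=0$. At the other depths,
$$\dot a_v=\frac{(1-a_v)\dot m_v-a_v\dot s_v}{m_v+s_v}.$$
If $H_v>0$, then $r_v\le3(m_v+s_v)$. Moreover, $H_v(1-a_v)=G_c$ for each child $c$ of $v$. Therefore
$$H_vr_v|\dot a_v|\le3\sum_{c\text{ child of }v}G_c\big(r_c|\dot b_c|+b_c\dot r_c\big)+3H_va_v\dot s_v .$$
Summing over $v$ gives
$$\mathrm{II}\le3\,\mathrm I+3C\sum_vw_v(G_vb_v+H_va_v)\le54Cp+3C.$$

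*Pools.* A pool changes only if $o$ is complete. In that case $\pi_v(o)$ is nondecreasing and all other entries are nonincreasing, so $\frac12\|\dot\pi_v\|_1=\dot\pi_v(o)\le\dot s_v/s_v$. By (3),
$$\mathrm{III}\le4C\sum_vw_vH_va_v\le4C.$$

The three bounds sum to $C(72p+7)$. Integrating over $\tau\in[0,1]$ completes the proof. ∎

**Remark 4.5.** Donors can be sampled exactly without building the tree. In $\mathbb R^d$, all weights $w_u(v)$ follow from those of the parent of $v$ in $O(d|D|)$ operations. They give $r_v$, $s_v$, $b_v$ and $\pi_v$.

To toss the coin $a_v$, repeat the following trial until it gives an answer. With probability $s_v/(r_v+s_v)$, answer "go on". Otherwise choose $i\in R$ with probability $w_i(v)/r_v$, extend $v$ to a child $c$ using $K_{|v|+1}(x_i,\cdot)$, and answer "settle" with probability $b_c$.

The two answers have odds $s_v:m_v$, as required. Since $r_v<3s_v$ whenever the coin is needed, the expected number of trials is at most four. One donor thus takes $O(dL|D|)$ expected real-number operations.

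## 5. Differentially Private Imputation-based Mechanisms

Throughout this section, $0<\varepsilon\le10$ and $\Delta_C=C(72\ln(L+1)+7)$.

### 5.1. Arbitrary Analyses

**Corollary 5.1.** *Let $M$ be any $\varepsilon/(4\Delta_C)$-differentially private mechanism for complete data. Running $M$ on the output of the soft hot deck is $\varepsilon$-differentially private.*

PROOF. Put $\varepsilon'=\varepsilon/(4\Delta_C)$. Then $\varepsilon'<0.05$, so $e^{2\varepsilon'}-1\le3\varepsilon'$. By Proposition 3.3(b) and Theorem 4.4(c), the privacy loss is at most $(1+3\Delta_C)\varepsilon'\le\varepsilon$. ∎

The mechanism $M$ may answer a large workload or produce synthetic data, and the response may consist of many attributes.

### 5.2. Totals

Fix a design. Suppose that all responses, observed and missing, are independent and lie in $[0,1]$, and that $\mathbb Ey_u=f(x_u)$ for an unknown $1$-Lipschitz function $f:X\to[0,1]$. Call such a law *admissible*. The default response also lies in $[0,1]$. This model is used only to measure accuracy; privacy holds for all datasets.

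For a public subpopulation $A\subseteq X$, we wish to estimate the total of its missing values,
$$T_A=\sum_{i\in R:\ x_i\in A}y_i .$$
The attainable error is governed by
$$\omega(D)=\min_Q\Big\{\mathrm{cost}(Q)+\|\ell(Q)\|_2+\frac{\|\ell(Q)\|_\infty}{\varepsilon}\Big\}.$$
The three terms correspond to bias, sampling error and privacy noise. We first give a lower bound that holds even for a mechanism tailored to the design.

**Theorem 5.2.** *For every design and every $\varepsilon$-differentially private $M$, some admissible law has*
$$\mathbb E|M(D)-T_X|\ge\big(\omega(D)+\sqrt n\big)/36 .$$

PROOF. For $\ell\ge0$, the quantity $\|\ell\|_2+\|\ell\|_\infty/\varepsilon$ is the maximum of $\langle\ell,h+h'\rangle$ over $h,h'\ge0$ with $\|h\|_2\le1$ and $\|h'\|_1\le1/\varepsilon$. By the minimax theorem, some such pair satisfies $\omega(D)=\sum_{i\in R}g(x_i)$, where
$$g(x)=\min\Big\{1,\ \min_{j\in S}\big(\rho(x,x_j)+h_j+h'_j\big)\Big\}.$$
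The function $g$ is $1$-Lipschitz, and $0\le g(x_j)\le h_j+h'_j$.

Consider Bernoulli responses with means $f_0=\frac12$ and $f_1=\frac12+g/8$. Between them, place the law in which donor $j$ has mean $\frac12+\min\{g(x_j),h_j\}/8$.

The divergence of this intermediate law from the first is at most $\sum_j4(h_j/8)^2\le1/16$. By Pinsker's inequality, their total variation distance is less than $1/4$.

The intermediate law and the second can be coupled so that the expected number of differing responses is at most $\|h'\|_1/8\le1/(8\varepsilon)$. Each addition or deletion moves the output law of $M$ by at most $1-e^{-\varepsilon}\le\varepsilon$ in total variation. So these two output laws are within $1/4$.

The output laws under $f_0$ and $f_1$ are therefore within $1/2$, while the values of $\mathbb ET_X$ differ by $\omega(D)/8$. Hence the two values of $\mathbb E|M-\mathbb ET_X|$ sum to at least $\omega(D)/16$. Since $T_X$ is independent of $M$, Jensen's inequality gives $\mathbb E|M-T_X|\ge\omega(D)/32$ under one of the laws.

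Finally, under $f_0$ the total $T_X$ is binomial with median $n/2$. The inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$ gives $\mathbb E|M-T_X|\ge\mathbb E|T_X-n/2|\ge\sqrt n/4$. The larger of the two lower bounds is at least $(\omega(D)+\sqrt n)/36$. ∎

The soft hot deck nearly attains this bound, with its parameters chosen privately. For integers $k\ge0$, put $\gamma_k=2^k/\varepsilon$, $V_k=V_{2^k,\gamma_k}(D)$ and $u_k=V_k/\gamma_k$. Consider the following mechanism.

1. Choose $k$ with probability proportional to $4^{-k}e^{-u_k/4}$.
2. Impute by the soft hot deck with $C=2^k$ and $\gamma=\gamma_k$.
3. Release the sum of the imputed values in $A$, plus Laplace noise of scale $8\Delta_C/\varepsilon$.

**Theorem 5.3.** *This mechanism is $\varepsilon$-differentially private. For every design, admissible law and subpopulation $A$, its expected absolute error is at most*
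$$O\big(\kappa+\ln(L+1)\big)\cdot\big(\omega(D)+1/\varepsilon\big)+\sqrt n+2^{1-L}n ,$$
*with an absolute implied constant.*

PROOF. *Privacy.* Adding an incomplete tuple raises $V_k$ by between $0$ and $1$, since it can be sent to $\bot$. Deleting a donor raises $V_k$ by between $0$ and $2^k$, since its load can be sent to $\bot$. So $u_k$ changes by at most $\varepsilon$ between neighbors. Each weight in step 1, and their sum, changes by a factor of at most $e^{\varepsilon/4}$, so this step has privacy loss $\varepsilon/2$. Given $k$, steps 2 and 3 have privacy loss $\varepsilon/2$ by Corollary 5.1.

*Error for a given $k$.* Let $B=256\kappa V_k+2^{-L}n$. By Theorem 4.4(b), the bias is at most $B$. The randomness of the observed responses contributes a standard deviation of at most $\frac12\|\ell\|_2\le\sqrt{\gamma_kB}\le(\gamma_k+B)/2$. The donor draws and the missing responses each contribute at most $\sqrt n/2$. The Laplace noise has mean absolute value $8(72p+7)\gamma_k$. So the expected error is at most
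$$O(\kappa+p)(V_k+\gamma_k)+\sqrt n+2^{1-L}n .$$

*The choice of $k$.* Let $k^*$ be the least $k$ with $u_k\le1$. If $\gamma_k\ge\omega(D)$, the minimizer $Q$ defining $\omega(D)$ has loads at most $2^k$ and $\|\ell(Q)\|_2\le\gamma_k$. It follows that $V_k\le\omega(D)\le\gamma_k$. Hence $\gamma_{k^*}\le\max\{1/\varepsilon,2\omega(D)\}$.

The weights in step 1 sum to at least $4^{-k^*}e^{-1/4}$, so
$$\mathbb E(V_k+\gamma_k)\le e^{1/4}\gamma_{k^*}\sum_{k\ge0}2^{k^*-k}(1+u_k)e^{-u_k/4}.$$
Since $V_k$ is nonincreasing, $u_{k+1}\le u_k/2$. The terms with $k\ge k^*$ therefore sum to at most $4$. For $k=k^*-g$ with $g\ge1$, we have $u_k>2^{g-1}$. As $(1+u)e^{-u/4}=O(u^{-2})$, that term is $O(2^{-g})$. Thus $\mathbb E(V_k+\gamma_k)=O(\gamma_{k^*})$. ∎

Given a public bound $N\ge n$, take $L=\lceil\log_2N\rceil$. In $\mathbb R^d$, Theorems 5.2 and 5.3 then agree on every design within a factor $O(\sqrt d+\log\log N)$, apart from the additive term $1/\varepsilon$.

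**Example 5.4.** On the line, place $n$ incomplete tuples at $0$, one donor at $1/(2n)$, and $n-1$ donors at $1/n$. Nearest neighbor imputation has $L_1(D)=n$, so its smooth sensitivity mechanism adds noise of order $n$. Using each donor once shows that $\omega(D)\le1+\sqrt n+1/\varepsilon$. For fixed $\varepsilon$ and $N=n$, Theorem 5.3 gives error $O(\sqrt n\log\log n)$.

## 6. Lower Bounds for Donor Rules

### 6.1. The Dependence on Dimension

The factor $\sqrt d$ in Theorem 4.4 cannot be avoided. Suppose the donors are shifted relative to the recipients in an unknown direction. A cheap assignment must point along that direction, so it yields an estimate of the shift. In high dimension, any such estimate is sensitive to single donors.

**Theorem 6.1.** *Let $C$ be a positive integer and let $\alpha,\Lambda\ge1$. Suppose a donor rule $P$ on $\mathbb R^d$ satisfies $\Delta(P)\le\Lambda C$ and*
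$$\mathrm{cost}(P_D)\le\alpha\,\mathrm{OPT}_C(D)+n/4\quad\text{for all }D.$$
*Then $\alpha\Lambda\big(1+\sqrt{2\ln\Lambda}\big)\ge\sqrt d/384$.*

PROOF. Write $|\cdot|$ for the Euclidean norm. Put
$$\zeta=1+\sqrt{2\ln\Lambda},\qquad\beta=4\zeta,\qquad T=12\alpha\beta,\qquad\sigma^2=\beta^2/d .$$
Draw $\theta\sim N(0,\sigma^2I)$ and $X_1,\dots,X_m,Z_1,\dots,Z_m\sim N(0,I)$ independently, and let $Y_j=\theta+Z_j$. The dataset has one donor at each $Y_j/T$ and $C$ incomplete tuples at each $X_k/T$, so $n=Cm$. We write $X_i$ for the vector belonging to the incomplete tuple $i$.

Let $\xi$ be the least average distance of a perfect matching between the $X_k$ and the $Z_j$. Both empirical measures converge to $N(0,I)$ in expected Wasserstein distance, so we can fix $m$ with $\mathbb E\xi\le1$. This matching gives $\mathrm{OPT}_C(D)\le n(|\theta|+\xi)/T$.

Let $\tilde P(i,j)=P_D(i,j)$ if $j\in S$ and $|Y_j-X_i|\le T$, and let $\tilde P(i,j)=0$ otherwise. Define
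$$q=\frac1n\sum_{i,j}\tilde P(i,j),\qquad W=\frac1n\sum_{i,j}\tilde P(i,j)(Y_j-X_i).$$
We bound $\mathbb E\langle W,\theta\rangle$ from both sides.

*Lower bound.* Every discarded pair has distance $\rho=1$, so $n(1-q)\le\mathrm{cost}(P_D)$. Hence
$$\mathbb E[q\mid\theta]\ge\tfrac34-\alpha(|\theta|+1)/T .$$
Let $\tilde\ell_j=\sum_i\tilde P(i,j)$ and $g_j=-\langle Z_j,\theta\rangle/|\theta|$. Then
$$\langle W,\theta\rangle\ge q|\theta|^2-\frac{|\theta|}{n}\sum_j\tilde\ell_jg_j-\frac1n\sum_i\langle X_i,\theta\rangle_+ .$$
We have $\sum_j\tilde\ell_j\le n$, and $\tilde\ell_j\le\Lambda C$ by Proposition 3.3(a). With $u=\sqrt{2\ln\Lambda}$, it follows that
$$\frac1n\sum_j\tilde\ell_jg_j\le u+\frac\Lambda m\sum_j(g_j-u)_+ .$$
Given $\theta$, each $g_j$ is standard normal, so $\mathbb E(g_j-u)_+\le e^{-u^2/2}/\sqrt{2\pi}$. Each $\langle X_i,\theta\rangle_+$ has conditional mean $|\theta|/\sqrt{2\pi}$. Since $u+2/\sqrt{2\pi}\le\zeta$,
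$$\mathbb E[\langle W,\theta\rangle\mid\theta]\ge|\theta|^2\,\mathbb E[q\mid\theta]-\zeta|\theta| .$$
Now $\mathbb E|\theta|\le\beta$, $\mathbb E|\theta|^2=\beta^2$, and $\mathbb E|\theta|^3\le(\mathbb E|\theta|^2\,\mathbb E|\theta|^4)^{1/2}\le2\beta^3$. Therefore
$$\mathbb E\langle W,\theta\rangle\ge\tfrac34\beta^2-3\alpha\beta^3/T-\zeta\beta=\beta^2/4.\tag{6}$$

*Upper bound.* Given the design, $\theta$ has mean $\sigma^2(1+m\sigma^2)^{-1}\sum_jY_j$. Equivalently, $\theta-\sigma^2\sum_jZ_j$ has conditional mean zero. Since $W$ is a bounded function of the design,
$$\mathbb E\langle W,\theta\rangle=\sigma^2\sum_j\mathbb E\langle W,Z_j\rangle .$$
Let $W^{(j)}$ be the same statistic computed after deleting donor $j$. It is independent of $Z_j$. Every displacement counted in $W$ or $W^{(j)}$ has norm at most $T$, so
$$|W-W^{(j)}|\le2T\Delta(P)/n\le2T\Lambda/m.$$
Thus $\mathbb E\langle W,Z_j\rangle=\mathbb E\langle W-W^{(j)},Z_j\rangle\le2T\Lambda\sqrt d/m$, and
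$$\mathbb E\langle W,\theta\rangle\le2T\Lambda\beta^2/\sqrt d .$$
Comparing with (6) gives $\sqrt d\le8T\Lambda=384\,\alpha\zeta\Lambda$. ∎

**Remark 6.2.**

(a) Fix $L\ge2$ and any constant $\Lambda\ge72\ln(L+1)+7$. By Theorems 4.4 and 6.1, the best ratio achievable with sensitivity $\Lambda C$ and additive term $2^{-L}n$ is $\Theta(\sqrt d)$. By Proposition 3.3(c), the lower bound also applies to every donor rule that multiplies the privacy loss of all later analyses by at most $\Lambda C$.

(b) The hard datasets are very large compared with $d$. The theorem concerns guarantees that hold for all dataset sizes, as those of Theorem 4.4 do.

### 6.2. Collapsing Cells Only When Necessary

The soft hot deck sometimes passes over a fine cell that has enough donors. This is essential. Consider $\{0,1\}^L$ with the metric of Lemma 4.2(c), where the cells are the prefixes. Call a rule *collapsing* if, whenever a cell has at most $C$ incomplete tuples per donor, all of them receive donors from within that cell. Here the whole space counts as a cell.

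**Proposition 6.3.** *For even $C$, every collapsing rule has $\Delta(P)\ge CL/4$.*

PROOF. Place one donor and $C/2$ incomplete tuples at each string. Delete the $2^L$ donors in lexicographic order.

An incomplete tuple at $x$ initially uses the donor at $x$. For each position $t$ with $x_t=0$, consider the moment just after the last donor with prefix $x_1\cdots x_t$ is deleted. The cell $x_1\cdots x_{t-1}$ then has exactly $C$ incomplete tuples per donor. So the tuple's donor has prefix $x_1\cdots x_{t-1}1$.

These sets of donors are disjoint from each other and from the initial donor. The tuple's distribution therefore travels a total variation distance at least the number of zeros in $x$. Summing over tuples gives $(C/2)\,2^L(L/2)\le2^L\Delta(P)$. ∎

On the same space, the soft hot deck with $\gamma=\infty$ has sensitivity $O(C\log(L+1))$ and cost at most $256\,\mathrm{OPT}_C(D)$.

## 7. Conclusions and Future Work

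A limit on donor reuse is necessary for small global sensitivity, and the examples of Clifton et al. (2022) show that it is not sufficient. We have shown that a suitable rule closes most of the gap. It exceeds the donor limit by a constant factor in expected use and by a doubly logarithmic factor in sensitivity. Its loss in distance is $O(\sqrt d)$, which is the best possible order at sensitivity $O(C)$.

Three questions remain. The first is whether the factor $\log L$ can be removed. The second is whether Theorem 6.1 is tight for large $\Lambda$, and in particular whether sensitivity about $C\sqrt d$ permits a constant distance ratio. The third is practical. We have not optimized the constants, which are too large to use as they stand, and we have not tested the rule on survey data.
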